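\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}

\title{Truncated multi-variate normal integrals with low-rank blocks but no low-dimensional features: matching bounds for well-conditioned matrices under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of the $N$-dimensional integral $\phi(\ba,\bb;A)=\int_{\ba}^{\bb}H(\bx)e^{-\bx^TA\bx/2}\dd\bx$ when the off-diagonal blocks of $A$ on a binary cluster tree have rank at most a fixed $P\ge1$. The $O(N)$ algorithm of Huang et al.\ also requires the singular vectors of these blocks to be ``low-dimensional''. We determine what is lost without that requirement, for spectra in a fixed compact subset of $(0,\infty)$ and polynomially bounded limits and input length. For $H=1$ and $\theta\ge2$, a deterministic algorithm reaches relative error $N^{-\theta P}$ in time $N^{O(P\log\theta)}$. Under the exponential time hypothesis (ETH), this exponent is optimal up to a constant factor for every sufficiently regular $\theta=\theta(N)$ between a large constant and $N$, even if $P=1$ and $\|A-I\|\le1/20$. Thus $O(\log N)$ digits take polynomial time, and under ETH that order cannot be improved. When $H$ is a monomial with even exponents and degree at most $N$, approximation within a factor $2$ already costs $N^{\Theta(P\log N)}$ under ETH. With a fixed, sufficiently large number $k$ of effective variables, this problem and the computation of $N$ digits for $H=1$ both cost $N^{\Theta(k)}$, again under ETH.
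\end{abstract}

\section{Introduction}
This paper concerns the number of operations needed to evaluate
\begin{equation}\label{eq:phi}
\phi(\ba,\bb;A)=\int_{a_1}^{b_1}\cdots\int_{a_N}^{b_N}H(\bx)\,e^{-\frac12\bx^TA\bx}\dd x_N\cdots\dd x_1 ,
\end{equation}
where $A=\Sigma^{-1}$ is symmetric positive definite (SPD) and $H$ is a product of one-variable functions. Up to normalization, $\phi$ is a multi-variate normal probability when $H=1$, and a moment of the truncated multi-variate normal distribution when $H$ is a monomial. Such quantities occur in spatial statistics, probit models and the analysis of censored data; see \cite{Botev,CGKT,CK,GKT,GB}. The probabilities are often exponentially small in $N$, so we measure relative error throughout.

Huang, Fang, Turkiyyah, Cao, Genton and Keyes \cite{HFT} gave a hierarchical algorithm for Eq.~\eqref{eq:phi} under two hypotheses on $A$. Its off-diagonal blocks are \emph{low-rank}, and their singular vectors are \emph{low-dimensional}, so that each cluster of variables interacts with the rest through a few \emph{effective variables}. The algorithm uses $O(N)$ operations for a given number of Fourier modes, and in the experiments of \cite{HFT} it converges rapidly in that number. Its prefactor is exponential in the number of effective variables, a limitation attributed there to the lack of high-dimensional numerical tools.

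We ask whether the second hypothesis is a requirement of the algorithm or of the integral itself. In linear algebra it matters little: dropping it changes the cost of a solve or a determinant only by logarithmic factors. For Eq.~\eqref{eq:phi} the answer depends on the accuracy and on $H$, as Table~\ref{tab} shows. For $H=1$ and well-conditioned $A$, low rank alone gives any polynomially small error in deterministic polynomial time. Under the exponential time hypothesis (ETH), higher accuracy or general monomials cannot be handled in polynomial time from low rank alone. Under ETH, the exponential dependence on the number of effective variables cannot be removed either.

\begin{table}[ht]\centering
\begin{tabular}{|l|c|c|}\hline
& blocks of rank $P$ & $k$ effective variables\\\hline
$H=1$, relative error $N^{-\theta P}$ & $N^{\Theta(P\log\theta)}$ & \\
$H=1$, relative error $2^{-N}$ & $N^{\Theta(P\log N)}$ & $N^{\Theta(k)}$\\
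even monomial of degree $\le N$, factor $2$ & $N^{\Theta(P\log N)}$ & $N^{\Theta(k)}$\\\hline
\end{tabular}
\caption{Worst-case time for $\frac12I\preceq A\preceq2I$, with limits and input length polynomial in $N$. Here $P\ge1$ and $k\ge k_0$ are fixed, and $\theta$ is as in Theorem~\ref{thm:low}. The upper bounds are unconditional and the lower bounds assume ETH.}\label{tab}
\end{table}

The methods of \cite{Botev,CGKT,CK,GKT,GB} rely on Monte Carlo or quasi-Monte Carlo sampling. For $H=1$, randomized log-concave integration reaches relative error $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$ without any rank structure \cite{LV}. At $\varepsilon=N^{-\theta P}$ this is $N^{O(\theta P)}$, so our deterministic bound replaces $\theta$ by $\log\theta$. The closest deterministic result is that of Rohrbach, Dolgov, Grasedyck and Scheichl \cite[Theorem 3.1]{RDGS}. For our matrices it bounds the tensor-train ranks of the Gaussian density by $N^{O(P\log\log(N/\varepsilon))}$. That bound is superpolynomial even for fixed $\varepsilon$, and it concerns the $L^2$ error, which does not control the relative error of a small probability. Hardness results are known for volumes \cite{DF}, for integrals of polynomials \cite{BBDKV}, and for Ising models with low-rank interactions \cite{KLR}. We know of no earlier lower bound for Eq.~\eqref{eq:phi} that separates the two hypotheses of \cite{HFT}.

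Our algorithm repeatedly compresses a positive cubature rule by Carath\'eodory's theorem, as in \cite{Davis,LL}. The new part is an analysis in which compression errors add without being amplified, and which controls the discarded tails of the compressed rules. The lower bounds use two familiar devices, the grouping of Boolean variables \cite{Traxler} and extrapolation from accurate values \cite{AA,Valiant}. We extrapolate to a complex point at which the one-dimensional integrals vanish. This produces an exact counting identity with only a constant multiple of $\log N$ digits, which is what makes the bounds meet.

Sec.~\ref{sec:def} gives the definitions. Sec.~\ref{sec:one} treats $H=1$ and Sec.~\ref{sec:mono} treats monomials, each with the algorithm first and the lower bound second. Sec.~\ref{sec:gen} discusses extensions and what remains open, and Sec.~\ref{sec:con} concludes. Quadrature and rounding details are in the Appendix.

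\section{Block Rank, Cut Rank and Effective Variables}\label{sec:def}
Let $N=2^L\ge2$. We write $\log$ for the base-two logarithm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The \textbf{clusters} are the intervals obtained by repeatedly halving $\{1,\dots,N\}$. We attach three numbers to $A$.
\begin{itemize}
\item The \textbf{block rank} is the largest rank of $A[J,J']$ over sibling clusters $J,J'$. The low-rank hypothesis says that it is bounded.
\item The \textbf{number of effective variables} is the largest rank of $A[J,J^c]$ over clusters $J$. The column space of $A[J,J^c]$ is spanned by the restrictions to $J$ of the singular vectors of the off-diagonal blocks of $J$ and its ancestors. Bounding this number is therefore the low-dimensional hypothesis of \cite{HFT}. Both examples in \cite{HFT} have two effective variables.
\item The \textbf{cut rank} is the largest rank of $B_j=A[\{j+1,\dots,N\},\{1,\dots,j\}]$.
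\end{itemize}

\begin{lemma}\label{lem:rank}
If the block rank is at most $P$, the other two numbers are at most $P\log N$.
\end{lemma}
\begin{proof}
The set $J^c$ is the union of the siblings of $J$ and of its ancestors. Hence $A[J,J^c]$ consists of at most $L$ submatrices of off-diagonal blocks. Next, group the entries of $B_j$ by the smallest cluster containing both indices. This cluster contains $j$ and $j+1$, so there are at most $L$ groups, and each is a submatrix of one off-diagonal block.
\end{proof}

We say that $A$ has $h$ \textbf{hubs} and $M$ \textbf{satellites} if there are disjoint index sets of these sizes such that every nonzero off-diagonal entry joins a hub to a hub or to a satellite. The remaining indices are \emph{unused}.

\begin{lemma}\label{lem:hub}
Such a matrix has at most $h$ effective variables. If $h\le P\lfloor L/2\rfloor$ and $M,P\le\sqrt N$, its indices can be ordered so that the block rank is at most $P$.
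\end{lemma}
\begin{proof}
The nonzero entries of $A[J,J^c]$ lie in the rows of the hubs in $J$ and the columns of the other hubs. This proves the first claim. For the second, put the satellites in the cluster $[1,2^{\lceil L/2\rceil}]$. Put at most $P$ hubs in each cluster $(2^l,2^{l+1}]$ with $\lceil L/2\rceil\le l<L$. Off-diagonal blocks inside the satellite cluster vanish. In every other pair of siblings, one member contains only unused indices and at most $P$ hubs.
\end{proof}

Time means bit operations. Inputs are rational, with total length $\mathcal L$, and $a_j<b_j$. We write $\Omega=\prod_j[a_j,b_j]$. Computing $d$ \emph{digits} means achieving relative error $2^{-d}$, where $d\ge1$. The bounds $\kappa,R,k$ used below are positive integers. All our hard instances have $\mathcal L\le N^C$ for an absolute constant $C$.

ETH asserts that 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$ for some $\delta>0$ \cite{IP}. By the sparsification lemma \cite{IPZ}, it implies the following statement, which is the form we use.
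\begin{quote}
There are $\delta>0$ and an integer $\Delta\ge2$ such that no deterministic algorithm decides, in time $O(2^{\delta n})$, the satisfiability of 3-CNF formulas in $n$ variables, each occurring in at most $\Delta$ clauses.
\end{quote}
From now on, ``formula'' means a formula of this kind.

Both reductions start in the same way. Let $q\ge\Delta$ be a power of two, and let $n\le h\log q$. Adding dummy variables if necessary, split the variables into $h$ groups of size $\log q$. Assignments become points $\by$ of the grid $G^h$, where $G=\{0,1/q,\dots,(q-1)/q\}$. For a clause $c$ whose variables lie in groups $i_1,i_2,i_3$, possibly repeated, put
\begin{equation}\label{eq:sc}
s_c(\by)=q\,y_{i_1}+q^2y_{i_2}+q^3y_{i_3}.
\end{equation}
On $G^h$ this is an integer in $[0,q^3)$ whose base-$q$ digits determine whether $c$ holds. Let $S_c$ and $V_c$ be the disjoint sets of values that it takes at satisfying and at violating grid points.

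\section{Case I: Probabilities}\label{sec:one}
In this section $H=1$. After rescaling $\bx$, we may assume $A\succeq I$ for the upper bound.

\begin{theorem}\label{thm:up}
Suppose $I\preceq A\preceq\kappa I$, $\Omega\subset[-R,R]^N$, and the cut rank is at most $k$. A deterministic algorithm computes $d$ digits of $\phi$ in time
\[
(\mathcal LR)^{O(1)}\Big[\kappa\Big(2+\frac{d+\log N}{k}\Big)\Big]^{O(k)},
\]
with absolute implied constants. In particular, if the block rank is at most $P$, $\kappa$ is fixed and $\mathcal L,R\le N^{O(1)}$, then relative error $N^{-\theta P}$ is reached in time $N^{O(P\log\theta)}$ for every $\theta\ge2$.
\end{theorem}
The second statement follows from the first and Lemma~\ref{lem:rank}, with $k=P\log N$ and $d=\lceil\theta k\rceil$. We prove the first in Secs.~\ref{sec:sweep}--\ref{sec:details}.

\subsection{A Sweep with Positive Weights}\label{sec:sweep}
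We allow a linear term and put
\[
Z=\int_\Omega e^{-\frac12\bx^TA\bx+\bg^T\bx}\dd\bx .
\]
Let $\mu$ be the corresponding probability measure and $\bar\bx$ its mean. By the Brascamp--Lieb inequality \cite{BL}, a Gaussian with precision $A\succeq I$, conditioned on a convex set, has covariance at most $I$. This covariance is the Hessian of $\ln Z$ in $\bg$. Hence $\bar\bx$ is a $1$-Lipschitz function of $\bg$, and
\begin{equation}\label{eq:sub}
\bv^T\bar\bx\le\ln\E_\mu e^{\bv^T\bx}\le\bv^T\bar\bx+\tfrac12|\bv|^2\qquad\text{for all }\bv .
\end{equation}

Suppose for now that $|\bg|\le1$ and that we know a point within distance $1$ of $\bar\bx$. Sec.~\ref{sec:details} explains how to find one. Moving the origin there changes $\bg$ and $\Omega$ and multiplies $Z$ by an explicit factor. Afterwards
\[
|\bar\bx|\le1,\qquad \Omega\subset[-3R,3R]^N,\qquad|\bg|=O(\kappa NR).
\]
Set
\[
\eta=\frac{2^{-d}}{16N},\qquad s=\Big\lceil\sqrt{2k+\log(1/\eta)}\Big\rceil,\qquad T=4\kappa s,\qquad D=9T^2 .
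\]
On each $[a_j,b_j]$ fix a quadrature rule with positive weights and relative error at most $\eta$ on every function $e^{\alpha z^2+\beta z}$ with real $|\alpha|,|\beta|\le K$. Here $K$ is a sufficiently large constant multiple of $\kappa NR+s$. The Appendix gives such a rule with polynomially many nodes.

The algorithm maintains a finite set of nodes $\bx_{\le j}=(x_1,\dots,x_j)$ with positive weights.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Start from the empty node with weight $1$. For $j=1,\dots,N$:
\begin{enumerate}
\item[(i)] \emph{Extend.} Append each node $z$ of the $j$th quadrature rule to each current node. Multiply the two weights by $\exp(-\frac12A_{jj}z^2+g_jz-z\sum_{i<j}A_{ji}x_i)$, and round with relative error at most $\eta$.
\item[(ii)] \emph{Discard} the nodes with $|B_j\bx_{\le j}|>T$.
\item[(iii)] \emph{Recombine.} Keep at most $\binom{k+D}{k}$ nodes, with new positive weights, so that every polynomial of degree at most $D$ in $B_j\bx_{\le j}$ has the same weighted sum as before.
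\end{enumerate}
Return the sum of the weights.}}
\medskip

The vector $B_j\bx_{\le j}$ lies in a space of dimension at most $k$, and is taken to be zero for $j=N$. The polynomials in (iii) therefore span a space of dimension at most $\binom{k+D}{k}$. Carath\'eodory's theorem for cones shows that (iii) is possible.

\subsection{Error Analysis}
Write $\by=(x_{j+1},\dots,x_N)$, and use the subscript ${>}j$ for the corresponding parts of $A$, $\bg$ and $\Omega$. Put
\[
p_j(\by,\bw)=\exp\big(-\tfrac12\by^TA_{>j}\by+\bg_{>j}^T\by-\bw^T\by\big),\qquad\by\in\Omega_{>j}.
\]
Regard a weighted node set at stage $j$ as a measure $\nu$. Its \emph{completion} is the measure
\[
\hat\nu=\nu(\mathrm d\bx_{\le j})\,p_j(\by,B_j\bx_{\le j})\dd\by
\]
on $\Omega$, in which the remaining variables are treated exactly. Initially $\hat\nu=Z\mu$. At the end, the mass of $\hat\nu$ is the output.

A \emph{test function of index $i$} is a function $\psi(\bx)=\exp(\lambda^TB_i\bx_{\le i})$ with $|\lambda|\le s/\kappa$. The constant $1$ has every index. The next lemma says that the algorithm nearly preserves both the integral and the exponential moments that will control all later discards.

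\begin{lemma}\label{lem:test}
At stage $j$, each of steps (i) and (iii) multiplies $\int\psi\dd\hat\nu$ by a factor in $[1-3\eta,1+3\eta]$, for every test function $\psi$ of index $i\ge j$.
\end{lemma}
\begin{proof}
For (i), fix all variables except $x_j$. The integrand is a positive multiple of $e^{\alpha x_j^2+\beta x_j}$ with $|\alpha|,|\beta|\le K$. Quadrature and rounding each have relative error at most $\eta$, and these bounds survive integration against positive measures.

For (iii), put $\bw=B_j\bx_{\le j}$. Since $i\ge j$,
\[
\lambda^TB_i\bx_{\le i}=\mathbf u^T\bw+\bv^T\by ,
\]
where $\mathbf u$ is $\lambda$ padded with zeros and $|\mathbf u|,|\bv|\le s$. Thus $\int\psi\dd\hat\nu$ is a constant, independent of $\nu$, times $\int F(\bw)\dd\nu$, where
\[
F(\bw)=\E\,e^{\bw^T(\mathbf u-\by)}
\]
and $\by$ has density proportional to $p_j(\cdot,-\bv)$.

Let $\bar\by(\bw)$ be the mean of the density proportional to $p_j(\cdot,\bw)$. It is $1$-Lipschitz, and $\bar\by(B_j\bx_{\le j})$ is the conditional mean of $\by$ under $\mu$. Since $B_j$ has rank at most $k$ and norm at most $\kappa$, we have $\E_\mu|B_j\bx_{\le j}|^2\le\kappa^2(k+1)\le\kappa^2s^2$. Therefore
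\[
|\mathbf u-\bar\by(-\bv)|\le|\mathbf u|+|\E_\mu\by|+\E_\mu|B_j\bx_{\le j}+\bv|\le s+1+\kappa s+s\le T .
\]
Eq.~\eqref{eq:sub}, applied to the law of $\by$, gives
\[
e^{-T|\bw|}\le F(\bw)\le e^{T|\bw|+|\bw|^2/2}\qquad\text{for real }\bw.
\]
If $|\bw|\le T$ and $\zeta\in\mathbb C$ has modulus $2$, then $|F(\zeta\bw)|\le F((\operatorname{Re}\zeta)\bw)\le e^{4T^2}$. By Cauchy's estimate, the Taylor polynomial $F_D$ of total degree $D$ satisfies
\[
|F(\bw)-F_D(\bw)|\le2^{-D}e^{4T^2}\le2^{-9T^2}e^{5T^2}F(\bw)\le\eta F(\bw)\qquad(|\bw|\le T).
\]
After step (ii) all nodes lie in this ball. Step (iii) preserves $\int F_D\dd\nu$ and keeps the weights positive. It therefore multiplies $\int F\dd\nu$ by a factor between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Algorithm 1 returns $Z$ with relative error at most $2^{-d-1}$.
\end{lemma}
\begin{proof}
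Discarding nodes can only decrease the integral of a test function. Consider the moment just before step (ii) of stage $i$. For every $\psi$ of index $i$, Lemma~\ref{lem:test} and Eq.~\eqref{eq:sub} give
\[
\int\psi\dd\hat\nu\le(1+3\eta)^{2N}Z\,e^{s+s^2/2}\le2Ze^{s^2}.
\]
Take a $\frac12$-net of at most $5^k$ points on the unit sphere of the range of $B_i$. If $|B_i\bx_{\le i}|>T$, some net point $\mathbf e$ has $\mathbf e^TB_i\bx_{\le i}>T/2$. The test function with $\lambda=s\mathbf e/\kappa$ then exceeds $e^{2s^2}$. By Markov's inequality, step (ii) removes from $\hat\nu$ a mass of at most
\[
2\cdot5^ke^{-s^2}Z\le2\eta Z .
\]
Now apply Lemma~\ref{lem:test} with $\psi=1$. The output lies between $(1-3\eta)^{2N}Z-2N\eta Z$ and $(1+3\eta)^{2N}Z$. Both are within $8N\eta Z=2^{-d-1}Z$ of $Z$.
\end{proof}

\subsection{Algorithm Details}\label{sec:details}
It remains to locate the mean. Return to the original coordinates with $\bg=0$, and follow the path $A_t=I+t(A-I)$ for $0\le t\le1$. Every $A_t$ satisfies the hypotheses of Theorem~\ref{thm:up}. Let $\bar\bx(t)$ be the corresponding mean. For a unit vector $\bv$,
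\[
\Big|\frac{\mathrm d}{\mathrm dt}\bv^T\bar\bx(t)\Big|=\tfrac12\big|\operatorname{Cov}\big(\bv^T\bx,\ \bx^T(A-I)\bx\big)\big|\le\tfrac12\kappa NR^2 .
\]
A step of length $1/(2\kappa NR^2)$ in $t$ thus moves the mean by at most $1/4$.

Suppose we know a point within $1/2$ of $\bar\bx(t)$, and put $\epsilon=1/(8N)$. This point is within $1$ of the mean for $\bg=0$ and for each $\bg=\epsilon\mathbf e_j$, where $\mathbf e_j$ is a coordinate vector. Algorithm 1 can therefore compute these $N+1$ values of $Z$. By Eq.~\eqref{eq:sub},
\[
\big|\epsilon^{-1}\big(\ln Z(\epsilon\mathbf e_j)-\ln Z(0)\big)-\bar x_j(t)\big|\le\epsilon/2 .
\]
Using $O(\log N)$ digits, we obtain every coordinate of $\bar\bx(t)$ within $\epsilon$. The resulting point is within $1/4$ of $\bar\bx(t)$, hence within $1/2$ of the next mean. At $t=0$ the integrals factor and the one-dimensional rules suffice. At $t=1$, one more run gives $d$ digits of $\phi$.

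There are $O(\kappa N^2R^2)$ runs. By the Appendix, each takes time polynomial in $\mathcal L,R,\kappa,d$ and
\[
\binom{k+D}{k}\le\Big(e+\frac{eD}k\Big)^k,\qquad D=O\big(\kappa^2(k+d+\log N)\big).
\]
Since $d\le(1+d/k)^k$, this proves Theorem~\ref{thm:up}. \qed

\medskip
\noindent\textbf{Remark:} The degree $D$ is linear in $k+d+\log N$. If errors were amplified by $2^{O(k)}$ on each level of the tree, the required degree would have order $k\log N$. With $k=P\log N$, the bound would then no longer be polynomial.

\subsection{A Matching Lower Bound}
Call an instance \emph{nearly standard} if $\|A-I\|\le\frac1{20}$ and $|a_j+1|,|b_j-1|\le\frac1{20}$ for all $j$. After the substitution $\bx=2\bx'$, Theorem~\ref{thm:up} applies to it with $\kappa=5$ and $R=1$.

\begin{theorem}\label{thm:low}
Assume ETH. There are positive constants $\gamma,\theta_0,k_0$ such that the following hold for nearly standard instances with $H=1$.
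\begin{enumerate}
\item[(a)] Fix $P\ge1$. Let $\theta=\theta(N)$ be integer-valued and computable in time $O(N)$, with $\theta_0\le\theta(N)\le N$ and $\theta(2N)\le\theta(N)^2$ for large $N$. No deterministic algorithm reaches relative error $N^{-\theta P}$ in time $O(N^{\gamma P\log\theta})$ on all instances of block rank at most $P$.
\item[(b)] Fix $k\ge k_0$. No deterministic algorithm computes $N$ digits in time $O(N^{\gamma k})$ on all instances with at most $k$ effective variables.
\end{enumerate}
\end{theorem}

We first express satisfiability as the integral of a product of affine functions, and then recover that integral from values of $\phi$. We use the notation of Eq.~\eqref{eq:sc} and put $r=2\Delta q^3\log q$. Since $q\ge\Delta$, the exponents written $O(1)$ below are absolute.

\begin{lemma}\label{lem:prod}
Given a formula in at most $h\log q$ variables, one can compute in time $(hq)^{O(1)}$ a rational number $\Lambda$ and affine functions $\ell_1,\dots,\ell_M$ on $\mathbb R^h$, with coefficients in $\mathbb Q+\mathrm i\mathbb Q$, such that:
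\begin{itemize}
\item $M\le2hr$, and each $y_i$ occurs in at most $2r$ of the functions;
\item the moduli of the coefficients of each $\ell_j$ sum to at most $1$, and $|\Lambda|\le2^{hq^{O(1)}}$;
\item the number $\mathcal I=\Lambda\int_{[-1,1]^h}\prod_j\ell_j(\by)\dd\by$ is within $1/8$ of a nonnegative integer, which is zero exactly when the formula is unsatisfiable.
\end{itemize}
\end{lemma}
\begin{proof}
Let
\[
f(\by)=\prod_c\prod_{v\in V_c}(s_c(\by)-v)^2 .
\]
On $G^h$ this is a nonnegative integer, positive exactly at the satisfying assignments. Each group of variables meets at most $\Delta\log q$ clauses. Thus at most $r$ affine factors of $f$ involve a given $y_i$.

Let $P_l$ be the Legendre polynomials, and define
\[
\omega(y)=\sum_{v\in G}\sum_{l=0}^r\big(l+\tfrac12\big)P_l(v)P_l(y).
\]
By orthogonality, $\int_{-1}^1\omega p=\sum_{v\in G}p(v)$ whenever $\deg p\le r$. Hence
\[
\int_{[-1,1]^h}f(\by)\prod_{i=1}^h\omega(y_i)\dd\by=\sum_{\by\in G^h}f(\by).
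\]
Factor $\omega$ over $\mathbb C$. The integrand becomes a rational constant times at most $2hr$ affine factors, with each $y_i$ in at most $2r$ of them.

The polynomial $\omega$ has rational coefficients of total length $q^{O(1)}$. Its leading coefficient and roots therefore have modulus at most $2^{q^{O(1)}}$. Divide each affine factor by a power of two of this size, so that its coefficient moduli sum to at most $1/2$, and collect all constants in $\Lambda$. Finally, approximate the roots to $hq^{O(1)}$ binary places, which takes polynomial time \cite{Pan}. With a large enough exponent, this changes $\mathcal I$ by less than $1/8$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $W,\Gamma\ge1$, let $m\ge60W$ be an integer, and put $\epsilon=1/(\Gamma m)$. For each $z\in\mathbb C$ with $|z|\le4$ there are explicit numbers $c_0,\dots,c_m$ with $\sum_j|c_j|\le(30\Gamma)^m$ and
\[
\Big|e^{zu}-\sum_{j=0}^mc_je^{j\epsilon u}\Big|\le2^{-m}\qquad(-W\le u\le W).
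\]
\end{lemma}
\begin{proof}
Since $|e^{\epsilon u}-1|\le2\epsilon W<1$, the binomial series gives
\[
e^{zu}=\sum_{j\ge0}\binom{z/\epsilon}{j}(e^{\epsilon u}-1)^j,\qquad\Big|\binom{z/\epsilon}{j}\Big|\le\frac{(4/\epsilon+j)^j}{j!}.
\]
For $j>m$, the $j$th term has modulus at most $(2eW(4/j+\epsilon))^j\le(10eW/m)^j\le2^{-j}$. Expand the other terms in powers of $e^{\epsilon u}$. The moduli of the resulting coefficients sum to at most $\sum_{j\le m}(10\Gamma m)^j/j!\le(10e\Gamma)^m$.
\end{proof}

\begin{lemma}\label{lem:red}
There is an absolute constant $C_1$ with the following property. If $N\ge(hq^{C_1})^2$, a formula in at most $h\log q$ variables can be decided in time $O(N^{C_1})$ using calls that return $hq^{C_1}$ digits of $\phi$. Every call is to a nearly standard $N$-dimensional instance with $h$ hubs and at most $\sqrt N$ satellites.
\end{lemma}
\begin{proof}
Use $h$ coordinates $\by$ of $\bx$ as hubs and $M$ coordinates $\sigma_1,\dots,\sigma_M$ as satellites. Define four real polynomials by
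\[
Q_1=\tfrac12\big(|\by|^2+|\sigma|^2\big),\qquad Q_2=\sum_j\sigma_j,\qquad Q_3+\mathrm iQ_4=\sum_j\sigma_j\ell_j(\by).
\]
They are bounded by $W=M+h$ on the cube. With $c_*=\int_{-1}^1e^{-x^2/2}\dd x$, put
\[
F(z)=c_*^{-N}\int_{[-1,1]^N}\exp\Big(-\tfrac12|\bx|^2+\sum_{l=1}^4z_lQ_l(\bx)\Big)\dd\bx,\qquad z\in\mathbb C^4 .
\]

\emph{Small real arguments are values of $\phi$.} Let $\Gamma=100r$, and let $z\in[0,1/\Gamma]^4$ be rational. Write the exponent as $-\frac12\bx^TA\bx+\bg^T\bx$. The matrix $A$ has the required hub structure. The absolute row sums of $A-I$ are at most $(1+4r)/\Gamma\le1/20$, and $|g_j|\le3/\Gamma$. Thus $\|A-I\|\le1/20$, and every entry of $\bv=A^{-1}\bg$ has modulus at most $1/20$. Completing the square gives
\[
F(z)=c_*^{-N}e^{\bg^T\bv/2}\,\phi(-\mathbf 1-\bv,\ \mathbf 1-\bv;\ A),
\]
and this instance is nearly standard.

\emph{Complex arguments follow by extrapolation.} Let $|z_l|\le4$ for all $l$. Apply Lemma~\ref{lem:ext} to each factor $e^{z_lQ_l}$, multiply the four approximations, and integrate. This expresses $F(z)$ through $(m+1)^4$ values at small real arguments, each at most $e^{4W}$. If those values are known to $d$ digits, the absolute error is at most
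\[
32e^{12W}2^{-m}+(30\Gamma)^{4m}e^{4W}2^{-d}.
\]
Absolute error $2^{-p}$ is therefore reached with
\begin{equation}\label{eq:digits}
m=O(W+p),\qquad d=O\big((W+p)\log\Gamma\big).
\end{equation}

\emph{One Taylor coefficient gives $\mathcal I$.} Consider the entire function
\[
J(t)=c_*^WF(1,\mathrm i\pi,t,\mathrm it)=\int_{[-1,1]^h}\prod_{j=1}^M\Big(\int_{-1}^1e^{(\mathrm i\pi+t\ell_j(\by))\sigma}\dd\sigma\Big)\dd\by .
\]
We have $\int_{-1}^1e^{\mathrm i\pi\sigma}\dd\sigma=0$ and $\int_{-1}^1\sigma e^{\mathrm i\pi\sigma}\dd\sigma=2\mathrm i/\pi$. Hence
\[
J(t)=\sum_{l\ge M}J_lt^l,\qquad\mathcal I=\Lambda\Big(\frac{\pi}{2\mathrm i}\Big)^MJ_M .
\]
On $|t|=2$ we have $|J(t)|\le(2e^2)^W$. By Cauchy's estimate, the average of $t^{-M}J(t)$ over the $m'$th roots of unity differs from $J_M$ by at most $(2e^2)^W2^{1-m'}$.

Both $W$ and $\log|\Lambda|$ are at most $hq^{O(1)}$. So we can choose $m',p\le hq^{O(1)}$ and recover $\mathcal I$ within $1/8$, which decides the formula. Eq.~\eqref{eq:digits} gives $d\le hq^{O(1)}$, because $\Gamma$ does not depend on $h$. The constants $c_*$ and $\pi$, the exponentials, the roots of unity and the coefficients of Lemma~\ref{lem:ext} are needed only to polynomially many digits. Taking $C_1$ large enough completes the proof.
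\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(a) Given a formula with $n$ variables, $n$ large, take the least $L$ for which
\[
E:=PL\log\theta(2^L)\ge24C_1n .
\]
For large $L$, this quantity at most quadruples when $L$ increases by one. Hence $E\le96C_1n$. Put
\[
h=P\lfloor L/2\rfloor,\qquad\log q=\lfloor(\log\theta)/(4C_1)\rfloor .
\]
If $\theta_0$ is large, then $q\ge\Delta$ and $h\log q\ge E/(24C_1)\ge n$. Also $hq^{C_1}\le h\theta^{1/4}$, which is at most both $\sqrt N$ and $\theta P\log N$ for large $N$.

By Lemma~\ref{lem:hub}, the supposed algorithm can answer all calls in Lemma~\ref{lem:red}. The formula is then decided in time
\[
O\big(N^{C_1}2^{\gamma E}\big)\le O\big(2^{(C_1/\log\theta_0+\gamma)\,96C_1n}\big).
\]
This is $O(2^{\delta n})$ when $\theta_0$ is large and $\gamma$ is small, with both choices independent of $P$. That contradicts ETH.

(b) Take $h=k$ and $\log q=\lceil n/k\rceil$. Let $N$ be the least power of two exceeding $(hq^{C_1})^2$, so that $N=O(2^{2C_1n/k})$. Lemmas~\ref{lem:hub} and \ref{lem:red} give total time $O(N^{C_1+\gamma k})$. This is $O(2^{\delta n})$ for large $k_0$ and small $\gamma$.
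\end{proof}

\noindent\textbf{Remark:} The function $\theta$ in (a) may tend to infinity very slowly. For example, with $P=1$, any fixed multiple of $\log N$ digits can be computed in polynomial time. Under ETH, $\log N\cdot\log\log\log N$ digits cannot.

\section{Case II: Moments}\label{sec:mono}
Now let $H$ be an \emph{even monomial}, meaning one whose exponents are all even, of degree at most $N$. The choice $H=1$ is included. The integrand is nonnegative but need not be log-concave, so Eq.~\eqref{eq:sub} is no longer available.

\subsection{Divide and Conquer with Exact Moments}
The next algorithm has the upward pass of \cite{HFT}, with polynomials in place of Fourier series. It is slower than $O(N)$, but its error is easy to bound.

\begin{theorem}\label{thm:mup}
Suppose $A$ is SPD with $\|A\|\le\kappa$ and at most $k$ effective variables, and $\Omega\subset[-R,R]^N$. For an even monomial $H$ of degree at most $N$, a deterministic algorithm computes $d$ digits of $\phi$ in time $\mathcal L^{O(1)}(\kappa NR+d)^{O(k)}$.
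\end{theorem}
\begin{proof}
On $\Omega$, the form $Q=\frac12\bx^TA\bx$ takes values in $[0,\kappa NR^2]$. On that interval, a Taylor polynomial of $e^{-u}$ of degree $D=O(\kappa NR^2+d)$ has relative error at most $2^{-d}$. Since $H\ge0$, it suffices to compute $\int_\Omega HQ^l$ exactly for $l\le D$.

For a cluster $J$, let $H_J$ be the factor of $H$ in the variables $\bx_J$, and put $Q_J=\frac12\bx_J^TA[J,J]\bx_J$. Let $\bw_J$ list the at most $k$ linear forms in $\bx_J$ given by a row basis of $A[J^c,J]$. Store the table
\[
\int H_J\,Q_J^l\,\bw_J^\alpha\dd\bx_J,\qquad2l+\textstyle\sum_i\alpha_i\le2D ,
\]
where the integral is over $\prod_{j\in J}[a_j,b_j]$. The tables at the leaves are elementary.

If $J$ has children $J_1,J_2$, then $\bw_J$ is linear in $(\bw_{J_1},\bw_{J_2})$, and $Q_J-Q_{J_1}-Q_{J_2}$ is bilinear in $\bw_{J_1}$ and $\bw_{J_2}$. These substitutions preserve the degree in $\bx$. Each entry for $J$ is thus a sum of $D^{O(k)}$ products of entries for $J_1$ and $J_2$, with rational coefficients. Every entry is the integral of a rational polynomial of degree at most $N+2D$ over a rational box, and has length polynomial in $\mathcal L$ and $D$. The root table contains the required integrals.
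\end{proof}

By Lemma~\ref{lem:rank}, block rank $P$ alone gives time $N^{O(P\log N)}$ when $\kappa,R,d,\mathcal L$ are polynomial in $N$.

\subsection{A Matching Lower Bound at Fixed Accuracy}
\begin{theorem}\label{thm:mlow}
Assume ETH. There are positive constants $\gamma,k_0$ with the following property. Consider instances with $\|A-I\|\le1/20$, $\ba=-\bb$, $\Omega\subset[-N,N]^N$, and $H$ an even monomial of degree at most $N$. No deterministic algorithm approximates $\phi$ within a factor $2$
\begin{enumerate}
\item[(a)] in time $O(N^{\gamma P\log N})$ for block rank at most $P$, for any fixed $P\ge1$; or
\item[(b)] in time $O(N^{\gamma k})$ for at most $k$ effective variables, for any fixed $k\ge k_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a formula with at most $h\log q$ variables and $m\ge1$ clauses, and put $K=100mq^2$. Define
\[
\Phi(\by)=\sum_{i=1}^h\operatorname{dist}(Kqy_i,\ KqG)^2+\sum_c\operatorname{dist}(s_c(\by),S_c)^2 .
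\]
This vanishes at every satisfying grid point. Conversely, suppose $\Phi(\by)<1/4$. Some grid point $\by'$ has $|y_i-y_i'|\le1/(2Kq)$ for all $i$, and so $|s_c(\by)-s_c(\by')|<1/2$. The integer $s_c(\by')$ is then at distance less than $1$ from $S_c$, so it belongs to $S_c$. Hence $\Phi\ge1/4$ everywhere if the formula is unsatisfiable.

\emph{From $\Phi$ to a quadratic polynomial.} For $S=\{p_0<\dots<p_l\}$,
\[
\operatorname{dist}(s,S)^2=(s-p_0)^2+\sum_{i=1}^l\min_{|\sigma_i|\le1}\frac{1+\sigma_i}2(p_i-p_{i-1})(p_i+p_{i-1}-2s).
\]
Indeed, the $i$th summand is $\min\{0,(s-p_i)^2-(s-p_{i-1})^2\}$, and the negative differences telescope. Replace each term of $\Phi$ by
\[
(s-p_0\sigma_0)^2+\sum_{i=1}^l\frac{\sigma_0+\sigma_i}2(p_i-p_{i-1})\big((p_i+p_{i-1})\sigma_0-2s\big),
\]
with one common variable $\sigma_0$ and fresh variables $\sigma_i$ for each term. Expand the sum, replace $\sigma_0^2$ by $1$, and call the result $Q(\by,\sigma)$.

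The polynomial $Q$ is a quadratic form plus a constant, and it is affine in each $\sigma$-variable. Its minimum over the cube $|y_i|,|\sigma_j|\le1$ is attained with all $\sigma_j=\pm1$, and by evenness we may take $\sigma_0=1$. This minimum is therefore $0$ for a satisfiable formula and at least $1/4$ otherwise. The part of $Q$ that is quadratic in $\by$ is
\[
K^2q^2|\by|^2+\sum_cs_c(\by)^2,\qquad\text{where}\quad\sum_cs_c(\by)^2\le9mq^6|\by|^2\le10^{-3}K^2q^2|\by|^2 .
\]

\emph{From $Q$ to a moment.} Choose an integer $U$ with $100\le U\le(hq)^{O(1)}$ that bounds both the number of variables of $Q$ and the sum of the moduli of its coefficients. Put $\tau=200U^3$. Use the coordinates $2UKq\,y_i$ and $\tau\sigma_j$, with the limits corresponding to the cube. Add unused coordinates $\bx'$ with limits $\pm1$. Define
\[
\tfrac12\bx^TA\bx=2U^2\big(Q-Q(0)\big)+\tfrac12\tau^2|\sigma|^2+\tfrac12|\bx'|^2,\qquad H=\prod_j(\tau\sigma_j)^{\tau^2}.
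\]
The $\by$-block of $A$ differs from the identity by at most $10^{-3}$ in norm. The moduli of all other entries of $A-I$ sum to at most $4U^3/\tau=1/50$. Hence $\|A-I\|\le1/20$. The matrix has $h+1$ hubs, namely $\by$ and $\sigma_0$. There is an absolute $C_2$ such that, whenever $N\ge(hq)^{C_2}$, there are at most $\sqrt N$ satellites and both the limits and the degree of $H$ are at most $N$.

Up to an explicit positive factor, $\phi$ is the average over the cube of
\[
e^{-2U^2Q}\prod_j\big(\sigma_j^2e^{1-\sigma_j^2}\big)^{\tau^2/2}.
\]
Each factor in the product is at most $1$. For an unsatisfiable formula, the average is therefore at most $e^{-U^2/2}$.

For a satisfiable formula, take a zero of $Q$ in the cube with all $\sigma_j=\pm1$. Consider the points of the cube within $\epsilon=1/(U\tau)$ of it in every coordinate. At these points $2U^2Q\le4U^3\epsilon\le1$, and the product is at least $e^{-2U\tau^2\epsilon^2}\ge e^{-1}$. The average is thus at least
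\[
e^{-2}(\epsilon/2)^U=e^{-2}(400U^4)^{-U}>16\,e^{-U^2/2}.
\]
An approximation within a factor $2$ decides the formula. The construction takes time $N^{O(1)}$.

\emph{Parameters.} For (a), take $h=P\lfloor L/2\rfloor-1$ and $\log q=\lfloor L/(2C_2)\rfloor$, with $L$ least such that $h\log q\ge n$. For large $n$ we have $q\ge\Delta$, $N\ge(hq)^{C_2}$ and $PL^2\le Cn$, with $C$ absolute. Lemma~\ref{lem:hub} applies, and the supposed algorithm decides the formula in time $2^{C\gamma n+O(\sqrt n)}$.

For (b), take $h=k-1$ and $\log q=\lceil n/h\rceil$, and let $N$ be the least power of two exceeding $(hq)^{C_2}$. The total time is $2^{O(\gamma+1/k)n}$. Both conclusions contradict ETH for small $\gamma$ and large $k_0$.
\end{proof}

Table~\ref{tab} now follows. Its first row is given by Theorems~\ref{thm:up} and \ref{thm:low}(a). The other upper bounds come from Theorem~\ref{thm:mup}. The other lower bounds come from Theorem~\ref{thm:low}, with $\theta=\lfloor\sqrt N\rfloor$ in part (a), and from Theorem~\ref{thm:mlow}.

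\section{Generalizations and Limitations}\label{sec:gen}
By the block inversion formula, $A$ and $\Sigma$ have the same cut rank. Theorem~\ref{thm:up} therefore applies equally when it is the covariance matrix that has block rank $P$, as in \cite{GKT}.

Theorem~\ref{thm:up} also allows infinite limits, provided the finite ones lie in $[-R,R]$. The mode $\bx^*$ of $\mu$ then satisfies $|\bx^*|^2\le\kappa NR^2$. Its optimality and the divergence theorem give
\[
\E_\mu|\bx-\bx^*|^2\le\E_\mu(\bx-\bx^*)^TA\bx\le N .
\]
By Eq.~\eqref{eq:sub}, cutting the infinite limits at a suitable $R'=O(\sqrt{\kappa N}R+\sqrt d)$ loses a fraction at most $2^{-d-1}$ of the integral. In particular, orthant probabilities are covered.

Exact ranks can also be replaced by numerical ranks. The hypothesis below is that of \cite[Theorem 3.2]{RDGS}, where the tensor-train rank bound is $(N/\varepsilon)^{O(\log\log(N/\varepsilon))}$.

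\begin{corollary}
Fix $\kappa,C,c>0$. Suppose $H=1$, $I\preceq A\preceq\kappa I$, $\Omega\subset[-R,R]^N$, and the $i$th singular value of every $B_j$ is at most $Ce^{-ci}$. Then relative error $\varepsilon$ can be reached deterministically in time polynomial in $\mathcal L$, $R$ and $1/\varepsilon$.
\end{corollary}
\begin{proof}
Put $\xi=\varepsilon/(100N^3R^2)$, and choose $k=O(\log(1/\xi))$ with $Ce^{-ck}\le\xi$. For $j=1,\dots,N-1$ in turn, replace the current $B_j$ by $\Pi B_j$, keeping the matrix symmetric. Here $\Pi,\Pi'$ are rational orthogonal projections of rank at most $k$, obtained from an approximate singular value decomposition. They are chosen so that $\|\Pi B_j-B_j\Pi'\|\le\xi$ and $\|B_j-\Pi B_j\|$ exceeds the $(k+1)$st singular value by at most $\xi$.

This step multiplies earlier cut blocks on the left, so their ranks do not increase. Up to an error $\xi$, it multiplies later cut blocks on the right by a projection, so their singular values increase by at most $\xi$. The final matrix $\tilde A$ has cut rank at most $k$ and $\|A-\tilde A\|\le N^2\xi$. Replacing $A$ by $\tilde A$ changes $\ln\phi$ by at most $\varepsilon/200$. After rescaling by a constant, Theorem~\ref{thm:up} applies with $d=O(\log(2/\varepsilon))$. Its last factor is at most $2^{O(k+d+\log N)}$.
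\end{proof}

The results have several limitations. The lower bounds are conditional and concern the worst case. The hard matrices are constructed precision matrices, and we make no hardness claim for any particular covariance kernel. Theorem~\ref{thm:mlow} uses degrees and limits that grow with $N$.

The exponents match only up to constant factors. Algorithm 1 has large constants and has not been implemented, and it is not proposed as a competitor to \cite{HFT} for two effective variables. Finally, Theorem~\ref{thm:low} says nothing about errors larger than $N^{-\theta_0P}$. We do not determine whether low rank alone permits nearly linear time for $H=1$ at a fixed relative error.

\section{Conclusions}\label{sec:con}
We have separated the roles of the two hypotheses in \cite{HFT}. For well-conditioned matrices and polynomially bounded data, low-rank blocks suffice to compute normal probabilities with any polynomially small relative error in deterministic polynomial time. Low-dimensional singular vectors extend polynomial time to $N$ digits and to even moments of degree up to $N$. Under ETH, neither extension is possible from low rank alone, even with blocks of rank one, and the exponents in Table~\ref{tab} are optimal up to constant factors.

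\section*{Appendix}
We give the one-dimensional rule and the bit-length estimates for Algorithm 1.

\medskip
\noindent\textbf{The quadrature rule.} Divide $[a_j,b_j]\subset[-3R,3R]$ into equal pieces of half-length at most $\rho=1/(20KR)$. If $|\alpha|,|\beta|\le K$, then on the complex disc of radius $2\rho$ about a midpoint, $\alpha z^2+\beta z$ differs from its midpoint value by at most $1$. By Cauchy's estimate, the Taylor polynomial of $e^{\alpha z^2+\beta z}$ of degree $2l-1$ has relative error $O(4^{-l})$ on that piece.

The $l$-point Gauss--Legendre rule is exact for this polynomial and has positive weights, so its relative error is also $O(4^{-l})$. Take $l=O(\log(1/\eta))$. Round the nodes inside the interval, and round the weights in the relative sense, to polynomially many digits. The resulting rational rule has $O(KR^2\log(1/\eta))$ nodes and relative error at most $\eta$.

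\medskip
\noindent\textbf{Recombination.} Choose a row basis of $B_j$. Let $V$ be the matrix of values, at the current nodes, of all monomials of degree at most $D$ in the corresponding entries of $B_j\bx_{\le j}$. Let $\omega$ be the current weight vector. A vertex of the polytope
\[
\{\omega'\ge0:\ V\omega'=V\omega\}
\]
has at most $\binom{k+D}{k}$ nonzero entries and can be found exactly in polynomial time \cite{Schrijver}. This carries out step (iii).

The centers in Sec.~\ref{sec:details} need only $O(\log(NR))$ bits per coordinate, and node coordinates come from the fixed quadrature rules. The length of $V$ is therefore polynomial in $\mathcal L,R,\kappa,d$ and $\binom{k+D}{k}$, independently of the weights. By Cramer's rule, each new weight is an integer combination of the old weights divided by an integer, and all these integers have polynomial length. Step (i) rounds to $O(\log(1/\eta))$ significant binary digits. Hence the lengths of the weights grow by an additive polynomial amount at each stage, and remain polynomial through all $N$ stages.

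\begin{thebibliography}{99}\small
\bibitem{AA} S. Aaronson and A. Arkhipov, The computational complexity of linear optics, \emph{Theory Comput.} 9 (2013), 143--252.
\bibitem{BBDKV} V. Baldoni, N. Berline, J. A. De Loera, M. K\"oppe and M. Vergne, How to integrate a polynomial over a simplex, \emph{Math. Comp.} 80 (2011), 297--325.
\bibitem{Botev} Z. I. Botev, The normal law under linear restrictions: simulation and estimation via minimax tilting, \emph{J. R. Stat. Soc. B} 79 (2017), 125--148.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{CGKT} J. Cao, M. G. Genton, D. E. Keyes and G. Turkiyyah, Exploiting low rank covariance structures for computing high-dimensional normal and Student-$t$ probabilities, arXiv:2003.11183.
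\bibitem{CK} J. Cao and M. Katzfuss, Linear-cost Vecchia approximation of multivariate normal probabilities, arXiv:2311.09426.
\bibitem{Davis} P. J. Davis, A construction of nonnegative approximate quadratures, \emph{Math. Comp.} 21 (1967), 578--582.
\bibitem{DF} M. E. Dyer and A. M. Frieze, On the complexity of computing the volume of a polyhedron, \emph{SIAM J. Comput.} 17 (1988), 967--974.
\bibitem{GKT} M. G. Genton, D. E. Keyes and G. Turkiyyah, Hierarchical decompositions for the computation of high-dimensional multivariate normal probabilities, \emph{J. Comput. Graph. Statist.} 27 (2018), 268--277.
\bibitem{GB} A. Genz and F. Bretz, \emph{Computation of Multivariate Normal and $t$ Probabilities}, Springer, 2009.
\bibitem{HFT} J. Huang, F. Fang, G. Turkiyyah, J. Cao, M. G. Genton and D. E. Keyes, $O(N)$ hierarchical algorithm for computing the expectations of truncated multi-variate normal distributions in $N$ dimensions, arXiv:1809.08315.
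\bibitem{IP} R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, \emph{J. Comput. System Sci.} 62 (2001), 367--375.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001), 512--530.
\bibitem{KLR} F. Koehler, H. Lee and A. Risteski, Sampling approximately low-rank Ising models: MCMC meets variational methods, \emph{Proc. COLT}, 2022.
\bibitem{LL} C. Litterer and T. Lyons, High order recombination and an application to cubature on Wiener space, \emph{Ann. Appl. Probab.} 22 (2012), 1301--1327.
\bibitem{LV} L. Lov\'asz and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, \emph{Proc. FOCS}, 2006.
\bibitem{Pan} V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, \emph{J. Symbolic Comput.} 33 (2002), 701--733.
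\bibitem{RDGS} P. B. Rohrbach, S. Dolgov, L. Grasedyck and R. Scheichl, Rank bounds for approximating Gaussian densities in the tensor-train format, arXiv:2001.08187.
\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{Traxler} P. Traxler, The time complexity of constraint satisfaction, \emph{Proc. IWPEC}, 2008.
\bibitem{Valiant} L. G. Valiant, The complexity of enumeration and reliability problems, \emph{SIAM J. Comput.} 8 (1979), 410--421.
\end{thebibliography}
\end{document}
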